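\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{EX}{Example}[section]
\newtheorem{DF}{Definition}[section]
\newenvironment{example}{\begin{EX}\rm}{\end{EX}}
\newenvironment{definition}{\begin{DF}\rm}{\end{DF}}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:}}{\hfill$\Box$\par\medskip}
\newcommand{\E}{\ensuremath{\mathcal E}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\sub}{\mathit{sub}}

\begin{document}

\title{The First Order Theory of Terms Modulo Exclusive Or, Abelian Groups and Other Monoidal Theories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider ground terms modulo a disjoint union of $n\ge1$ consistent monoidal
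equational theories, over an alphabet with at least one free function symbol of
positive arity. If every component theory has subtraction, then every first
order formula is equivalent, in this Herbrand universe, to a Boolean
combination of existentially quantified systems of equations and disequations.
The theory of the universe is then stable, and adding free symbols gives an
elementary extension. For finite alphabets we obtain an exact criterion: the
first order theory is decidable if and only if every component has subtraction
and, in its one-generated free algebra, entailment between existentially
quantified systems of equations is decidable. In particular, the full first
order theory of terms modulo exclusive or, modulo abelian groups, or modulo any
finite disjoint union of these, is decidable.
\end{abstract}

\section{Introduction}

Existentially quantified systems of equations, or \E-formulas, are the basic
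constraints of logic programming. Building on Lassez, Maher and Marriott
\cite{LMM}, Komara \cite{Komara} gave solved forms for them and proved a strong
compactness theorem, which holds in a Herbrand universe with infinitely many
constants. Solved forms and compactness are also the main ingredients of the
classical decision procedures for the whole first order theory of terms
\cite{Malcev,Maher,CL}; see \cite{CJKS} for a recent treatment of that theory.
Our question is which equational axioms can be imposed on some of the function
symbols without losing decidability.

Positive answers are known for syntactically restricted axioms, such as
commutativity and the shallow theories \cite{Comon,CHJ}. One associative and
commutative symbol, next to a free symbol of positive arity, makes the theory
undecidable \cite{Treinen}, and undecidability appears already at the prefix
$\exists^*\forall^*$ \cite{Marcinkowski}. The combination methods of Baader and
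Schulz do apply to such symbols, but they treat fragments: unification
\cite{BS96}, disunification \cite{BS95} and positive sentences \cite{BS98}. As
far as we know, decidability of the full theory has not been established for
exclusive or, or for abelian groups, in the presence of free function symbols.

We answer the question for all finite disjoint unions of the monoidal theories
of Nutt and Baader \cite{Nutt,Baader89}, over finite alphabets with a free
symbol of positive arity. This class contains multisets, sets, exclusive or and
abelian groups, with or without homomorphisms. If some component lacks
subtraction, the theory is undecidable. If all components have it, the full
theory reduces to entailment between \E-formulas in the separate components
(Theorem~\ref{th:decide}). The negative half is easy. The positive half rests on
a quantifier elimination (Theorem~\ref{th:elim}), which is the main result of
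the paper.

Several ideas in the proof come from elsewhere. Assigning a theory to each
variable and ordering the variables is the method of \cite{BS96}. For one
component without free symbols, elimination is the Baur--Monk theorem on modules
\cite{Baur}. Our solved systems are analogues of Hall's confined configurations
\cite{Hall}, used by Hyttinen and Paolini \cite{HP} for free projective planes.
Separating extensions with boundedly many realizations from those with generic
ones, and counting the former, follows Shelah and Spencer \cite{SS} and Baldwin
and Shelah \cite{BaSh}.

Section~\ref{sc:basic} fixes notation and describes the Herbrand universe.
Section~\ref{sc:solving} introduces solved forms and shows that they have
boundedly many witnesses. Section~\ref{sc:elim} eliminates quantifiers.
Section~\ref{sc:theory} derives independence of the alphabet, strong compactness
without extra constants, the decidability criterion and stability.

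\section{Notation and definitions}\label{sc:basic}

\paragraph{Monoidal theories}
A {\em monoidal theory\/} is a set of identities over a binary symbol $+$, a
constant $0$ and some unary symbols. It must imply that $+$ is associative and
commutative with unit $0$, and that each unary symbol is an endomorphism of this
monoid. We always assume that it is consistent, that is, it does not imply $x=y$.

Modulo such a theory, the terms in one variable form a semiring $R$ with
$1\neq0$, whose product is composition. The models of the theory are the left
$R$-semimodules. The free model over a set $B$ consists of the finitely
supported functions $B\to R$ \cite{Nutt,Baader93}. In particular, $R$ is the
free model on one generator. The theory {\em has subtraction\/} if $R$ is a ring.

\begin{example}
Exclusive or, given by $x+x=0$, has $R=\mathbb Z_2$. Abelian groups have
$R=\mathbb Z$. With $m$ commuting homomorphisms these become
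$\mathbb Z_2[X_1,\dots,X_m]$ and $\mathbb Z[X_1,\dots,X_m]$. Multisets
($R=\mathbb N$) and sets ($x+x=x$) have no subtraction.
\end{example}

\paragraph{Syntax}
Fix monoidal theories $T_1,\dots,T_n$ over disjoint alphabets, where $n\ge1$.
Let $R_t$ be the semiring of $T_t$. Let $\Sigma$ be a set of further function
symbols, called {\em free}; constants are allowed. We call $\Sigma$ {\em
admissible\/} if it contains a symbol of positive arity, and we consider only
admissible sets. The language $L_\Sigma$ consists of equality, $\Sigma$ and the
symbols of $T_1,\dots,T_n$.

An {\em \E-formula\/} is an existentially quantified, possibly empty,
conjunction of equations. It is {\em $t$-linear\/} if all its function symbols
belong to $T_t$. A {\em flat equation\/} has the form $y=f(y_1,\dots,y_r)$, with
$f\in\Sigma$ and variables that need not be distinct. Its {\em head\/} is $y$ and
its {\em arguments\/} are $y_1,\dots,y_r$. A tuple is {\em injective\/} if its
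components are pairwise distinct.

\paragraph{Semantics}
The {\em Herbrand universe\/} $H=H_\Sigma$ is the algebra of ground terms of
$L_\Sigma$ modulo $T_1\cup\dots\cup T_n$. We use its usual description by normal
forms. Each normal form has a {\em root\/} in $\{0,\dots,n\}$ and finitely many
{\em children}. They are generated as follows.
\begin{enumerate}
\item[(a)] If $f\in\Sigma$ is $r$-ary and $a_1,\dots,a_r$ are normal forms, then
$f(a_1,\dots,a_r)$ is a normal form with root $0$ and children $a_1,\dots,a_r$.
\item[(b)] Let $t\ge1$. Take a finite formal sum $\sum r_id_i$, with nonzero
$r_i\in R_t$ and distinct normal forms $d_i$ whose roots differ from $t$. Unless
it is of the form $1d$, this sum, tagged by $t$, is a normal form with root $t$
and children $d_i$. The empty sum is allowed.
\end{enumerate}
Let $B_t$ be the set of normal forms whose root is not $t$. When $1d$ is
identified with $d$, the set of all normal forms becomes the free model of $T_t$
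over $B_t$. By recursion on (a) and (b), it has exactly one homomorphism into
each $L_\Sigma$-algebra satisfying $T_1\cup\dots\cup T_n$. Hence it is $H$. In
particular, free symbols denote injective maps with disjoint ranges.

The {\em height\/} of an element is one more than the largest height of a child,
and is $1$ if there are no children. We write $\sub(\bar a)$ for the least set
that contains the components of $\bar a$ and is closed under taking children.
For $t\geq1$ and $d\in B_t$, let $a[d]_t\in R_t$ be the coefficient of $d$ in
$a$. Let $\bar a[d]_t$ be the vector of these coefficients. By construction,
\begin{equation}\label{eq:child}
a[d]_t\neq0\quad\text{implies that $d=a$ or $d$ is a child of $a$.}
\end{equation}

\begin{lemma}\label{lm:many}
For every $h$ there are at least $h-4$ elements of root $0$ and height $h$.
\end{lemma}
\begin{proof}
Take $g\in\Sigma$ of positive arity and write $\hat g(x)=g(x,\dots,x)$. Using
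the operations of $T_1$, put $a_1=0$ and $a_{m+1}=\hat g(a_m)$. Then $a_m$ has
height $m$. The elements $\hat g(a_{h-2}+a_m)$, for $2\le m<h-2$, are as
required.
\end{proof}

\paragraph{Linear formulas}
For a $t$-linear formula $\varphi(x_1,\dots,x_m)$, let $\varphi(R_t)\subseteq
R_t^m$ be its set of solutions in $R_t$. For $v\in R_t^m$ and $a\in H$, write
$va=(v_1a,\dots,v_ma)$.

\begin{lemma}\label{lm:linear}
Let $\varphi(\bar x)$ and $\psi(\bar x)$ be $t$-linear.
\begin{enumerate}
\item The solutions of $\varphi$, in $R_t$ or in $H$, contain the zero tuple and
are closed under the addition of $T_t$, and under its subtraction if it has one.
\item If $v\in\varphi(R_t)$, then $vr\in\varphi(R_t)$ for all $r\in R_t$, and
$H\models\varphi(va)$ for all $a\in H$.
\item $H\models\varphi(\bar a)$ iff $\bar a[d]_t\in\varphi(R_t)$ for all $d\in B_t$.
\item $H\models\forall\bar x(\varphi\to\psi)$ iff $\varphi(R_t)\subseteq\psi(R_t)$.
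\end{enumerate}
\end{lemma}
\begin{proof}
The equations in $\varphi$ are homogeneous linear equations, which gives (1).
Homomorphisms preserve \E-formulas. Applying this to $s\mapsto sr$, $s\mapsto sa$
and $a\mapsto a[d]_t$ gives (2) and one direction of (3). The other direction
follows from $\bar a=\sum_d\bar a[d]_t\,d$. For (4), use (3) and the tuples $vd$
with $d\in B_t$.
\end{proof}

We use this lemma freely. The {\em entailment problem\/} of $T_t$ asks whether
$\varphi(R_t)\subseteq\psi(R_t)$ for given $t$-linear $\varphi$ and $\psi$. It
involves neither free symbols nor the other components.

\section{Solving systems}\label{sc:solving}

In this section and the next, all of $T_1,\dots,T_n$ have subtraction.
Equivalence of formulas means equivalence in every $H_\Sigma$ such that $\Sigma$
is admissible and contains their free symbols. No construction below introduces
a new free symbol.

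\begin{definition}
A {\em system\/} $S(\bar x;\bar z)$ with {\em parameters\/} $\bar x$ and {\em
unknowns\/} $\bar z$ is a conjunction of
\begin{enumerate}
\item[(a)] a $t$-linear formula $\varphi_t(\bar x,\bar z)$ for each $t=1,\dots,n$,
called its $t$-th {\em linear part},
\item[(b)] a finite set $D$ of flat equations in the variables $\bar x\bar z$, and
\item[(c)] all disequations between different variables of $\bar x\bar z$.
\end{enumerate}
It {\em clashes\/} if two different equations of $D$ have the same head or the
same right hand side.
\end{definition}

Because of (c), a clashing system has no solution. Let $e_z$ be the vector with
$1$ at the variable $z$ and $0$ at all other variables. If
$e_z\in\varphi_t(R_t)$, then the truth of $\varphi_t$, in $R_t$ or in $H$, does
not depend on the value of $z$.

\begin{definition}
Theory $t\ge1$ {\em uses\/} $z$ in $S$ if $e_z\notin\varphi_t(R_t)$. Theory $0$
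uses $z$ if $z$ is a head in $D$. An unknown is {\em removable\/} if it is not an
argument in $D$ and at most one of the theories $0,\dots,n$ uses it. A system is
{\em solved\/} if it has no removable unknown. In that case
$\exists\bar z\,S(\bar x;\bar z)$ is a {\em solved form over\/} $\bar x$.
\end{definition}

A solved form is an existential formula, and every system without unknowns is
solved. If $z$ is removable, we obtain the system $S\setminus z$ by replacing each
$\varphi_t$ by $\exists z\,\varphi_t$ and deleting the flat equations and
disequations that contain $z$. Clearly $S$ implies $S\setminus z$.

\begin{example}
Work modulo exclusive or, with parameter $x$, and leave the disequations
implicit. The system $x=z_1+z_2\wedge z_2=f(z_1)$ is solved. From
$x=z_1+z_2\wedge z_2=f(z_3)$ one can remove $z_1$, then $z_2$, then $z_3$.
\end{example}

\begin{proposition}\label{pr:finite}
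Let $S(\bar x;\bar z)$ be solved, with $k$ unknowns, and let $\bar a$ be a tuple
from $H$.
\begin{enumerate}
\item If $H\models S(\bar a;\bar b)$, then all components of $\bar b$ lie in
$\sub(\bar a)$.
\item There are at most $k!$ such tuples $\bar b$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix a linear order on $H$ in which elements of smaller height come first.

(1) Suppose not, and let $d=b_i$ be the greatest component outside
$\sub(\bar a)$. Components of $\bar a\bar b$ greater than $d$ lie in
$\sub(\bar a)$, so $d$ is not a child of any component. Thus $z_i$ is not an
argument. For $t\ge1$ with $t\ne\rt(d)$, statement (\ref{eq:child}) and
injectivity give $(\bar a\bar b)[d]_t=e_{z_i}$, so $t$ does not use $z_i$. Theory
$0$ can use $z_i$ only if $\rt(d)=0$. Hence $z_i$ is removable, a contradiction.

(2) It suffices to show that two solutions $\bar b,\bar b'$ whose components are
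ordered in the same way coincide. Suppose that $J=\{j\mid b_j\ne b'_j\}$ is
nonempty. Let $d$ be the greatest of the elements $b_j,b'_j$ with $j\in J$. By
symmetry, $d=b_i$ with $i\in J$. No $j\in J$ has $b'_j=d$, for then $b'_j>b'_i$
and hence $b_j>b_i$. So, apart from $b_i$, all the elements $b_j,b'_j$ with
$j\in J$ are smaller than $d$.

If $z_i$ were an argument of an equation, its head would have a value greater
than $d$ in $\bar a\bar b$. It would then have the same value in $\bar a\bar b'$,
which forces $b_i=b'_i$. So $z_i$ is not an argument. For $t\ge1$ with
$t\neq\rt(d)$, statement (\ref{eq:child}) gives
\[ (\bar a\bar b)[d]_t-(\bar a\bar b')[d]_t=e_{z_i}, \]
so $t$ does not use $z_i$. As before, $z_i$ is removable, a contradiction.
\end{proof}

A formula $F(\bar x)$ is {\em constructible over\/} $\bar x$ if, on injective
tuples, it is equivalent to a Boolean combination of solved forms over $\bar x$.
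The following three lemmas give closure properties of this class.

\begin{lemma}\label{lm:glue}
\begin{enumerate}
\item On injective tuples $\bar x\bar y$, a solved form over $\bar x$ is
equivalent to a disjunction of solved forms over $\bar x\bar y$. Hence a formula
constructible over $\bar x$ is constructible over $\bar x\bar y$.
\item Let $S_1,\dots,S_m$, with $m\ge1$, be solved systems whose parameters
include $\bar x$. Let $\bar z$ list their other variables, and suppose that each
of these is an unknown of some $S_l$. Let $\Delta$ be a Boolean combination of
equations between variables of $\bar z$. Then
$\exists\bar z\,(S_1\wedge\dots\wedge S_m\wedge\Delta)$ is equivalent to a
disjunction of solved forms over $\bar x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Distinguish cases according to which unknowns equal which variables of
$\bar y$. In each case rename those unknowns, injectively, to variables of
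$\bar y$, and add the missing disequations. The remaining unknowns keep their
argument occurrences and are used by the same theories.

(2) Distinguish cases according to the equalities among $\bar z$. Discard the
cases that contradict $\Delta$ or a disequation of some $S_l$. In each remaining
case identify the equal variables, conjoin the linear parts, unite the flat
equations and add all disequations. The result is a system $S'$ with parameters
$\bar x$, and the variables of each $S_l$ are mapped injectively to those of $S'$.

An unknown $z'$ of $S'$ is the image of an unknown $z$ of some $S_l$. If $z$ is
an argument or a head, so is $z'$. The vector $e_{z'}$ restricts to $e_z$ on the
variables of $S_l$, so every theory that uses $z$ also uses $z'$. Hence $z'$ is
not removable.
\end{proof}

\begin{lemma}\label{lm:bounded}
If $S(\bar x;\bar z)$ is solved and $G$ is constructible over $\bar x\bar z$,
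then $\exists\bar z\,(S\wedge G)$ is constructible over $\bar x$.
\end{lemma}
\begin{proof}
By passing to disjunctive normal form, we may take $G$ to be $P\wedge\neg P'$,
where $P$ is a conjunction and $P'$ a disjunction of solved forms. Let $N_j(P)$
say that at least $j$ different tuples $\bar z$ satisfy $S\wedge P$. By
Lemma~\ref{lm:glue}(2), both $N_j(P)$ and $N_j(P\wedge P')$ are equivalent to
disjunctions of solved forms over $\bar x$. If $S$ has $k$ unknowns,
Proposition~\ref{pr:finite} shows that $\exists\bar z\,(S\wedge G)$ is equivalent
to $\bigvee_{j=1}^{k!}\bigl(N_j(P)\wedge\neg N_j(P\wedge P')\bigr)$.
\end{proof}

A {\em definition of $z$ from $\bar x$} is a formula $\gamma(\bar x,z)$ of one of
two kinds:
\begin{itemize}
\item a flat equation with head $z$ and arguments among $\bar x$;
\item a $t$-linear formula such that $(0,r)\in\gamma(R_t)$ only for $r=0$.
\end{itemize}
In both cases, for each $\bar a$ at most one element of $H$ satisfies
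$\gamma(\bar a,z)$. We write $z\notin\bar x$ for $\bigwedge_i z\neq x_i$.

\begin{lemma}\label{lm:defined}
If $\gamma$ is a definition of $z$ from $\bar x$ and $G$ is constructible over
$\bar xz$, then $\exists z\,(z\notin\bar x\wedge\gamma\wedge G)$ is constructible
over $\bar x$.
\end{lemma}
\begin{proof}
Denote this formula by $G^\gamma$. The operation commutes with disjunction. Since
$z$ is unique, $(\neg G)^\gamma$ is equivalent to
$\mathit{True}^\gamma\wedge\neg G^\gamma$. So it suffices to treat a solved form
$G=\exists\bar u\,S(\bar x,z;\bar u)$; this includes $\mathit{True}$.

Regard $S'=\gamma\wedge S$ as a system with parameters $\bar x$ and unknowns
$z\bar u$. No variable of $\bar u$ is removable in $S'$. If $S'$ clashes or is
solved, we are done. Otherwise $z$ is removable. The theory to which $\gamma$
belongs ($0$ for a flat equation) uses $z$, so no other theory does. Therefore
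$\exists z\,S'$ is equivalent to
\begin{equation}\label{eq:removed}
(S'\setminus z)\wedge\bigwedge_{y\in\bar x\bar u}\neg\gamma(\bar x,y).
\end{equation}

We claim that $S'\setminus z$ is solved. The only flat equation that can have
been deleted is $\gamma$, which contains no variable of $\bar u$. Let $u\in\bar u$,
and suppose that $e_u$ satisfies the $t$-th linear part of $S'\setminus z$, with
witness $r\in R_t$ for $z$. If $\gamma$ belongs to theory $t$, then $r=0$. If not,
$t$ does not use $z$, and we may take $r=0$. Either way $e_u$ satisfies the $t$-th
linear part of $S$. So every theory that uses $u$ in $S$ still uses it, and the
claim follows.

On injective tuples, each $\gamma(\bar x,y)$ is equivalent to a system without
unknowns. Now apply Lemma~\ref{lm:bounded} to (\ref{eq:removed}).
\end{proof}

\section{Elimination of quantifiers}\label{sc:elim}

\begin{theorem}\label{th:elim}
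Let $T_1,\dots,T_n$ have subtraction. For every formula $F$ there is a Boolean
combination $F^*$ of solved forms and equations between variables, with no new
free variables or free symbols, such that
\[ H_\Sigma\models F\leftrightarrow F^* \]
for every admissible $\Sigma$ containing the free symbols of $F$. If the
alphabets of $T_1,\dots,T_n$ are finite, then $F^*$ can be computed from $F$ with
oracles for their entailment problems.
\end{theorem}

The essential step is the following.

\begin{proposition}\label{pr:main}
Let $S(\bar x;\bar z)$ be any system, and let $\mathcal Q$ be a finite set of
solved forms over $\bar x\bar z$. Then
\[ F=\exists\bar z\,\Bigl(S\wedge\bigwedge_{Q\in\mathcal Q}\neg Q\Bigr) \]
is constructible over $\bar x$.
\end{proposition}
\begin{proof}
We use induction on the number $k$ of unknowns. The case $k=0$ is immediate. For
a nonempty list $\bar z'$ of unknowns, let $F_{\bar z'}(\bar x,\bar z')$ be $F$
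without the quantifiers on $\bar z'$. Since $S$ is also a system with parameters
$\bar x\bar z'$, the induction hypothesis makes $F_{\bar z'}$ constructible over
$\bar x\bar z'$.

We may assume that $S$ does not clash. Let $\varphi_t$ and $D$ be its linear
parts and flat equations, and put
\[ K_t=\{w\in R_t^k\mid(0,w)\in\varphi_t(R_t)\}. \]
This is a right $R_t$-module. Remove removable unknowns from $S$, one at a time,
for as long as possible. We reach a solved system $S_0(\bar x;\bar z')$ which is
implied by $S$.

\smallskip
{\em Case 1: $\bar z'$ is nonempty.} Then $F$ is equivalent to
$\exists\bar z'(S_0\wedge F_{\bar z'})$, and Lemma~\ref{lm:bounded} applies.

\smallskip
{\em Case 2: for some unknown $z$, either $D$ contains a definition of $z$ from
$\bar x$, or all vectors of some $K_t$ vanish at $z$.} Then $S$ implies a
definition $\gamma$ of $z$ from $\bar x$. In the second alternative, $\gamma$ is
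$\varphi_t$ with the other unknowns existentially quantified. So $F$ is
equivalent to $\exists z\,(z\notin\bar x\wedge\gamma\wedge F_z)$, and
Lemma~\ref{lm:defined} applies.

\smallskip
{\em Case 3: neither of the above.} For all $t\geq1$ and $i\ne j$, add to
$\mathcal Q$ a system $Q_{t,i,j}$ with parameters $\bar x\bar z$ and no unknowns.
Its $t$-th linear part is $z_i=z_j$, its other linear parts are empty, and it has
no flat equations. It also contains $z_i\ne z_j$, so it is false, and $F$ is
unchanged.

Consider $Q=\exists\bar u\,S'(\bar x,\bar z;\bar u)$ in $\mathcal Q$, with linear
parts $\psi_t$ and flat equations $D'$. Put
\[ K_t^Q=\{w\in R_t^k\mid(0,w,0)\in\psi_t(R_t)\}. \]
Call $Q$ {\em critical\/} if
\begin{enumerate}
\item[(i)] $K_t\subseteq K_t^Q$ for all $t$, and
\item[(ii)] every equation of $D'$ that contains a variable of $\bar z$ belongs to $D$.
\end{enumerate}
For critical $Q$, let $S_Q(\bar x;\bar u)$ be the system whose linear parts are
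$\exists\bar z\,(\varphi_t\wedge\psi_t)$ and whose flat equations are those of
$D'$ that contain no variable of $\bar z$.

The system $S_Q$ is solved. Indeed, by (ii) it retains every equation of $D'$
that contains a variable of $\bar u$. Suppose that $t\geq1$ does not use
$u\in\bar u$ in $S_Q$. Then $(0,w,e_u)\in\psi_t(R_t)$ for some $w\in K_t$. By (i)
we may subtract $(0,w,0)$, so $t$ does not use $u$ in $S'$ either.

We claim that $F$ is equivalent to the disjunction of the formulas
\begin{gather}
S_0\wedge\bigwedge_{Q\text{ critical}}\neg\exists\bar u\,S_Q,\label{eq:generic}\\
\bigvee_{Q\text{ critical}}\exists\bar u\,\Bigl(S_Q\wedge
\bigvee_{i=1}^k\bigvee_{u\in\bar u}F_{z_i}(\bar x,u)\Bigr).\label{eq:special}
\end{gather}
Both are constructible, the second by Lemmas~\ref{lm:glue}(1) and
\ref{lm:bounded}. So the claim completes the induction.

Let $\bar b$ witness $F(\bar a)$. Then $S_0(\bar a)$ holds. If (\ref{eq:generic})
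fails at $\bar a$, then $S_Q(\bar a;\bar c)$ holds for some critical $Q$ and some
$\bar c$. For each $t$ there is then a tuple $\bar b'$ with
$\varphi_t(\bar a,\bar b')$ and $\psi_t(\bar a,\bar b',\bar c)$. All coefficient
vectors of $\bar b-\bar b'$, computed in $T_t$, lie in $K_t\subseteq K_t^Q$. Hence
$\psi_t(\bar a,\bar b,\bar c)$ holds. By (ii), $\bar a\bar b\bar c$ also satisfies
$D'$. Since $Q(\bar a,\bar b)$ is false, $\bar a\bar b\bar c$ is not injective.
But $\bar a\bar b$ and $\bar a\bar c$ are injective, so some $b_i$ is a component
of $\bar c$. This gives (\ref{eq:special}).

Conversely, (\ref{eq:special}) implies $F$ because each $F_{z_i}$ does. The
implication from (\ref{eq:generic}) to $F$ is the next lemma.
\end{proof}

\begin{lemma}\label{lm:generic}
In Case 3 above, every tuple $\bar a$ that satisfies (\ref{eq:generic}) satisfies $F$.
\end{lemma}
\begin{proof}
We construct a solution of $S$ in general position. Long sums of high elements
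will play the part of fresh constants.

\smallskip
{\em Step 1: a triangular form.} All unknowns have been removed. Number them so
that the order of removal was $z_k,\dots,z_1$. Let $\tau(i)\in\{0,\dots,n\}$ be
the theory that used $z_i$ when it was removed, and put $\tau(i)=1$ if there was
none.

An unknown is never removed while it is an argument. Hence the equations of $D$
that contain unknowns are as follows: for each $i$ with $\tau(i)=0$, there is
exactly one equation with head $z_i$, and its arguments are among
$\bar x,z_1,\dots,z_{i-1}$. The other equations of $D$ belong to $S_0$.

For $t\ge1$ put $A_t=\{i\mid\tau(i)\ne t\}$. If $i\in A_t$, then $e_{z_i}$
satisfies $\exists z_{i+1}\dots\exists z_k\,\varphi_t$. So there is a vector
$v^{t,i}\in K_t$ whose $i$-th component is $1$ and whose earlier components are
$0$. Working downwards from the largest $i$, subtract right multiples of the
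vectors $v^{t,j}$ with $j\in A_t$ and $j>i$. This makes $v^{t,i}$ vanish on
$A_t\setminus\{i\}$ as well. Then
\[ K_t=K_t^0+\sum_{i\in A_t}v^{t,i}R_t,\qquad\text{where }
K_t^0=\{w\in K_t\mid w\text{ vanishes on }A_t\}. \]
Consider the finitely many right modules $K_t^Q$, for $Q\in\mathcal Q$, and
$\{w\in R_t^k\mid w_i=0\}$, for $1\le i\le k$. For each of them that does not
contain $K_t^0$, choose a vector of $K_t^0$ outside it. Let $W_t$ be the set of
chosen vectors. Then:
\begin{itemize}
\item[$(*)$] If one of these modules contains $W_t$ and all $v^{t,i}$ with
$i\in A_t$, it contains $K_t$.
\end{itemize}

{\em Step 2: the solution.} Since $S_0(\bar a)$ holds, for each $t$ there is a
tuple $\bar b^t$ with $\varphi_t(\bar a,\bar b^t)$. After subtracting
$\sum_{i\in A_t}v^{t,i}b^t_i$, we may assume that $b_i^t$ is the zero of $T_t$ for
all $i\in A_t$.

Let $N\ge2$ exceed the number of unknowns of every $Q\in\mathcal Q$. Let $h$
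exceed the heights of all components of $\bar a,\bar b^1,\dots,\bar b^n$. Taking
$h$ large enough, use Lemma~\ref{lm:many} to choose pairwise distinct elements
\[ d_{t,w,m}\qquad(1\le t\le n,\ w\in W_t,\ 1\le m\le N) \]
of root $0$ and height $h$.

Define $b_1,\dots,b_k$ in this order. If $\tau(i)=0$, then $b_i$ is given by the
equation of $D$ with head $z_i$. If $\tau(i)=t\ge1$, then $b_i$ is given by the
$i$-th component of
\begin{equation}\label{eq:point}
\bar b=\bar b^t+\sum_{w\in W_t}\sum_{m=1}^N w\,d_{t,w,m}+\sum_{j\in A_t}v^{t,j}b_j,
\end{equation}
computed in $T_t$. Only indices $j<i$ contribute to that component. For
$i\in A_t$, the $i$-th component of (\ref{eq:point}) reads $b_i=b_i$. So
(\ref{eq:point}) holds in full for every $t$. Consequently $\bar a\bar b$
satisfies every $\varphi_t$. It also satisfies $D$.

\smallskip
{\em Step 3: the disequations.} We show by induction on $i$ that $b_i$ has root
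$\tau(i)$, has height greater than $h$, and differs from $b_1,\dots,b_{i-1}$.

Let $\tau(i)=0$. Then $b_i$ has root $0$. As Case 2 does not apply, some child of
$b_i$ is an earlier $b_j$, so its height exceeds $h$. Suppose that $b_i=b_l$ with
$l<i$. Then $\tau(l)=0$. Since $\bar ab_1\dots b_{i-1}$ is injective, the
equations with heads $z_i$ and $z_l$ have the same right hand side. This is a
clash, which was excluded.

Let $\tau(i)=t\ge1$. The elements $d_{t,w,m}$, together with the $b_j$ such that
$j\in A_t$ and $j<i$, are distinct members of $B_t$ of height at least $h$. Call
them {\em marked}. By (\ref{eq:child}) they have coefficient $0$ in $\bar b^t$.
So, by (\ref{eq:point}), their coefficients in $b_l$ are $w_l$ and $v^{t,j}_l$
respectively, for every $l\le i$. The remaining vectors $v^{t,j}$, with $j>i$,
vanish at all $l\le i$.

Suppose that $b_i=b_l$ with $l<i$. Then the components $i$ and $l$ agree in every
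vector of $W_t$ and in every $v^{t,j}$. By $(*)$, the formula $Q=Q_{t,i,l}$ is
critical. The tuple $\bar b$ shows that $S_Q(\bar a)$ holds, contrary to
(\ref{eq:generic}). So $b_i$ differs from the earlier $b_l$.

As Case 2 does not apply, $(*)$ shows that some marked element $d$ has a nonzero
coefficient in $b_i$. We have $b_i\ne d$. If $d$ is some $b_j$, this was just
proved. If $d=d_{t,w,m}$, it holds because all the $N\ge2$ elements
$d_{t,w,1},\dots,d_{t,w,N}$ have the same coefficient in $b_i$. Hence
$b_i\notin B_t$. So $b_i$ has root $t$ and has $d$ as a child, and its height
exceeds $h$.

It follows that $\bar a\bar b$ is injective, and so $S(\bar a;\bar b)$ holds.

\smallskip
{\em Step 4: the negated formulas.} Suppose that some $Q\in\mathcal Q$, with
linear parts $\psi_t$ and flat equations $D'$, holds at $\bar a\bar b$ with
witness $\bar c$. Every child of a $b_i$ is another $b_j$ or has height at most
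$h$. By Proposition~\ref{pr:finite}(1) and the injectivity of
$\bar a\bar b\bar c$, all components of $\bar c$ have height at most $h$.

Fix $t\ge1$. For $j\in A_t$, statements (\ref{eq:child}) and (\ref{eq:point}) give
\[ (\bar a\bar b\bar c)[b_j]_t=(0,v^{t,j},0). \]
For $w\in W_t$, the choice of $N$ provides an $m$ such that $d_{t,w,m}$ is not a
component of $\bar c$. Having height $h$, it is not a child of such a component
either. Hence
\[ (\bar a\bar b\bar c)[d_{t,w,m}]_t=(0,w,0). \]
All these vectors lie in $\psi_t(R_t)$. By $(*)$ we get $K_t\subseteq K_t^Q$,
which is (i).

Now take an equation of $D'$ that contains a variable of $\bar z$. The value of
its head has root $0$ and height greater than $h$. So the head is some $z_j$ with
$\tau(j)=0$. The set $D$ also contains an equation with head $z_j$. Both equations
hold at the injective tuple $\bar a\bar b\bar c$, so they are the same equation.
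This is (ii).

Thus $Q$ is critical and $S_Q(\bar a;\bar c)$ holds, contrary to
(\ref{eq:generic}). Therefore $\bar b$ witnesses $F(\bar a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:elim}]
We show that $F$ is constructible over every list $\bar x$ containing its free
variables. The induction is on the number of connectives and quantifiers, with
$\forall$ expressed through $\exists$.

If $F$ is an equation, name its subterms by existentially quantified variables.
This leaves a conjunction of linear and flat equations. Distinguish cases
according to the equalities among the variables, and identify equal variables. On
injective $\bar x$ we obtain a disjunction of existentially quantified systems.
Proposition~\ref{pr:main} applies to each of them, with $\mathcal Q$ empty.

Connectives are immediate. The formula $\exists y\,G(\bar x,y)$ is equivalent to
\[ \bigvee_iG(\bar x,x_i)\ \vee\ \exists y\,(y\notin\bar x\wedge G(\bar x,y)). \]
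The induction hypothesis covers each $G(\bar x,x_i)$. In the last disjunct it
lets us replace $G$ by a Boolean combination of solved forms over $\bar xy$. By
disjunctive normal form and Lemma~\ref{lm:glue}(2), it suffices to treat
\[ \exists y\exists\bar z\,\bigl(S(\bar x,y;\bar z)\wedge\neg Q_1\wedge\dots\wedge\neg Q_m\bigr), \]
where the $Q_j$ are solved forms over $\bar xy$. By Lemma~\ref{lm:glue}(1) we may
take them to be over $\bar xy\bar z$. Now regard $y$ as an unknown and apply
Proposition~\ref{pr:main}.

To obtain $F^*$ for tuples that need not be injective, distinguish cases according
to the equalities among the free variables of $F$.

Apart from syntactic operations, the construction makes three kinds of tests:
whether a theory uses a variable, whether $K_t$ vanishes at a variable, and
whether $K_t\subseteq K_t^Q$. The last two are instances of the entailment
problem. So is the first, because $e_z\in\varphi_t(R_t)$ iff $\varphi_t$ follows
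from the equations that set all variables other than $z$ to $0$. The vectors and
elements chosen in Lemma~\ref{lm:generic} serve only to prove correctness and are
never computed.
\end{proof}

\section{The theory of the Herbrand universe}\label{sc:theory}

\subsection{Independence of the alphabet}

For free terms, truth depends on the alphabet. The formula
$x=a\vee\exists y\,(x=f(y))$ is true of all ground terms over $\{a,f\}$, and is no
longer so once a constant is added. This is why strong compactness in the
Herbrand universe needs extra constants \cite{Komara}. One theory with
subtraction removes the dependence.

\begin{theorem}\label{th:elementary}
Let $T_1,\dots,T_n$ have subtraction, and let $\Sigma\subseteq\Sigma'$ be
admissible. Then $H_\Sigma$ is an elementary substructure of $H_{\Sigma'}$ for the
language $L_\Sigma$.
\end{theorem}
\begin{proof}
The normal forms over $\Sigma$ are a subalgebra of $H_{\Sigma'}$, closed under
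taking children. For tuples from $H_\Sigma$, linear formulas have the same truth
value in both algebras, by Lemma~\ref{lm:linear}(3). By
Proposition~\ref{pr:finite}(1), so do solved forms. Theorem~\ref{th:elim}
provides the same $F^*$ for both algebras.
\end{proof}

\begin{corollary}[Strong Compactness]
Let $T_1,\dots,T_n$ have subtraction and let $\Sigma$ be admissible. Let
$\bar s(\bar y)$ be a tuple of terms and $E_1,\dots,E_m$ be \E-formulas. If every
ground instance of $\bar s$ satisfies $E_1\vee\dots\vee E_m$ in $H_\Sigma$, then
some $E_j$ is satisfied by all ground instances of $\bar s$.
\end{corollary}
\begin{proof}
Obtain $\Sigma'$ by adding new constants $\bar c$, one for each variable of
$\bar y$. By Theorem~\ref{th:elementary}, some $E_j(\bar s(\bar c))$ holds in
$H_{\Sigma'}$. Every assignment of values to $\bar c$ extends to an
$L_\Sigma$-homomorphism $H_{\Sigma'}\to H_\Sigma$, and this preserves $E_j$.
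\end{proof}

For free terms, and also for modules, every formula is equivalent to a Boolean
combination of \E-formulas \cite{Maher,Baur}. This fails for their combination.
So the disequations in our solved forms cannot be avoided.

\begin{example}
Work modulo exclusive or, with a unary $f\in\Sigma$, and let
\[ F(x)=\exists y_1\exists y_2\,\bigl(y_1\ne y_2\wedge x=y_1+f(y_1)+f(y_2)\bigr). \]
Suppose that $F$ were equivalent in $H_\Sigma$ to a Boolean combination of
\E-formulas. By Theorem~\ref{th:elementary}, the equivalence would survive the
addition of new constants $a$ and $b$. Put $s=a+f(a)+f(b)$. Substituting $s$ for
$a$ maps $a$ to $s$, and substituting $a$ for $b$ maps $s$ to $a$. So $a$ and $s$
satisfy the same \E-formulas of $L_\Sigma$. However, $F(s)$ is true and $F(a)$ is
false, since $f(y_1)$ has coefficient $1$ in $y_1+f(y_1)+f(y_2)$ whenever
$y_1\neq y_2$.
\end{example}

\subsection{Decidability}

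\begin{theorem}\label{th:decide}
Let $T_1,\dots,T_n$, with $n\ge1$, be consistent monoidal theories over disjoint
finite alphabets. Let $\Sigma$ be a finite set of free symbols, at least one of
them of positive arity. The first order theory of $H_\Sigma$ is decidable iff
every $T_t$ has subtraction and a decidable entailment problem.
\end{theorem}
\begin{proof}
Suppose that the condition holds. Theorem~\ref{th:elim} effectively turns a
sentence into a Boolean combination of solved forms without parameters. If such a
solved form has an unknown, it is false, by Proposition~\ref{pr:finite}(1). If it
has none, it is a conjunction of linear sentences, and hence true.

Conversely, if the theory is decidable, then so is each entailment problem, by
Lemma~\ref{lm:linear}(4). It remains to prove undecidability when some $T_t$ has
no subtraction. In that case $0\notin1+R_t$. With $\hat g$ as in
Lemma~\ref{lm:many} and the addition of $T_t$, define
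\[ u\mathrel\varepsilon x\quad\text{iff}\quad\exists y\,(x=\hat g(u)+y). \]
If $u\mathrel\varepsilon x$, then $\hat g(u)$ has a nonzero coefficient in $x$. So
each $x$ has finitely many $\varepsilon$-members. Every finite set $U\subseteq H$
is exactly the set of members of $\sum_{u\in U}\hat g(u)$. Hence
$(H,\varepsilon)$ satisfies
\[ \exists x\forall u\,\neg(u\mathrel\varepsilon x)\qquad\text{and}\qquad
\forall x\forall y\exists z\forall u\,
(u\mathrel\varepsilon z\leftrightarrow u\mathrel\varepsilon x\vee u=y). \]
These two axioms, without extensionality, interpret Robinson's arithmetic
\cite{MM}. Every consistent theory containing them is therefore undecidable.
\end{proof}

\begin{corollary}\label{co:examples}
Let $\Sigma$ be finite and admissible. Suppose that each $T_t$ is the theory of
exclusive or, or of abelian groups, possibly with finitely many commuting
homomorphisms. Then the first order theory of $H_\Sigma$ is decidable.
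\end{corollary}
\begin{proof}
Each $R_t$ is a polynomial ring over $\mathbb Z_2$ or $\mathbb Z$ in finitely many
indeterminates, possibly none. Over these rings, Gr\"obner bases compute a finite
generating set for the solutions of a homogeneous linear system, and decide
whether an inhomogeneous system is solvable; see \cite{Baader93}. To decide
$\varphi(R_t)\subseteq\psi(R_t)$, compute generators for the system of $\varphi$,
project them to the free variables, and test whether each projection satisfies
$\psi$.
\end{proof}

We make no claim of efficiency. A binary free symbol is a pairing function, and no
theory of a pairing function has an elementary recursive decision procedure
\cite{FR}.

The theorem also applies to the positive conjunctive queries of \cite{Komara}.
These are built from equations and atoms $p(\bar s)$ by $\wedge$ and $\exists$.

\begin{corollary}
In the decidable case of Theorem~\ref{th:decide}, one can decide whether a
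positive conjunctive query implies a finite disjunction $G$ of such queries under
all interpretations of the predicate symbols on $H_\Sigma$.
\end{corollary}
\begin{proof}
Write the query as $\exists\bar z\,(E\wedge A_1\wedge\dots\wedge A_m)$, where $E$
is a conjunction of equations, and rename bound variables apart. Obtain $G'$ from
$G$ by replacing each atom $p(\bar s)$ with the disjunction of the formulas
$\bar s=\bar r$, taken over the atoms $p(\bar r)$ among $A_1,\dots,A_m$. Then $G'$
evaluates $G$ in the least interpretation that makes the $A_i$ true. Since $G$ is
monotone in the predicates, the implication holds iff the universal closure of
$E\to G'$ is true in $H_\Sigma$.
\end{proof}

\subsection{Stability}

Subtraction is also the dividing line in the sense of model theory. A complete
theory is {\em stable\/} if no formula orders arbitrarily long finite sequences of
tuples. We use the standard equivalent condition that over every model $M$ there
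are at most $|M|^\lambda$ complete $1$-types, where $\lambda=|L_\Sigma|+\aleph_0$.

\begin{theorem}
For admissible $\Sigma$, the theory of $H_\Sigma$ is stable iff every $T_t$ has
subtraction.
\end{theorem}
\begin{proof}
If some $T_t$ has no subtraction, the relation $\varepsilon$ above represents all
finite sets, so the theory is unstable.

Suppose that all $T_t$ have subtraction. Let $M\preceq M'$ be models of the
theory, and let $a\in M'\setminus M$. The bound in Proposition~\ref{pr:finite}(2)
is a first order statement. So every solution in $M'$ of a solved system with
parameters in $M$ lies in $M$. Similarly, if $f$ is free and $f(\bar c)\in M$,
then $\bar c$ lies in $M$.

Fix a solved system $S(x,\bar y;\bar z)$. We claim that its solutions with $x=a$
and $\bar y$ ranging over $M$ contain, altogether, only finitely many elements
outside $M$. Otherwise there is an infinite sequence of such solutions in which
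the values of each variable are
\begin{enumerate}
\item[(a)] always in $M$, or
\item[(b)] constant and outside $M$, or
\item[(c)] pairwise distinct and outside $M$,
\end{enumerate}
and in which the set $J$ of variables of kind (c) is nonempty. These variables are
unknowns. A flat equation with an argument in $J$ has its head in $J$. Choose two
solutions from the sequence whose sets of values on $J$ are disjoint.

We form a new system, with one variable for each of the following elements. Its
parameters stand for the values of kind (a) in the two solutions. Its unknowns
stand for their values on $J$, and for those values of kind (b) that are arguments
of an equation with head in $J$. Its flat equations are the two copies of the
equations with head in $J$. Its $t$-th linear part says that the difference of the
two solutions satisfies the $t$-th linear part of $S$, where variables of kind (b)
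contribute $0$.

Each copy of a variable of $J$ keeps its argument occurrences and is used by the
same theories as in $S$. The other unknowns are arguments. So the new system is
solved. It has parameters in $M$ and a solution outside $M$. This contradiction
proves the claim.

Collect $a$ and these finitely many elements, for all $S$, in a set $C$. Then
$|C|\le\lambda$. Enumerate $C$ without repetitions, starting with $a$. By
Theorem~\ref{th:elim}, the type of $a$ over $M$ is determined by the length of the
enumeration and by the linear formulas and flat equations that hold in $C\cup M$.

For a linear $\varphi$ and a tuple $\bar c$ from $C$, the set of tuples $\bar m$
from $M$ with $\varphi(\bar c,\bar m)$ is empty or a coset of $\varphi(0,M)$. In
the latter case it is determined by one of its members. Each element of $C$ is the
head of at most one true flat equation, and true equations with head in $M$ lie
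entirely in $M$. So there are at most $|M|^\lambda$ possibilities for these data.
\end{proof}

\end{document}
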